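# Altruistic Autonomy on General Networks: The Capacity Needed to Beat Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** On roads that follow the fundamental diagram of traffic, congestion lowers throughput, so a network can have ample capacity and still have no good equilibrium. Bıyık, Lazar, Pedarsani and Sadigh showed how to plan around this on parallel roads, using autonomous vehicles whose users accept bounded detours. We treat arbitrary networks with one origin and one destination. Our main result is an explicit capacity threshold. It depends on the demand, the altruism profile, the headways and the route latencies, but not on the topology or size of the network. Above the threshold, a planner who can confine queues to short stretches of road can compute, in polynomial time, an equilibrium that costs less than an optimal routing of a larger demand. At every level between the load of the demand and the threshold, the best equilibrium is NP-hard to approximate within any constant factor. We also determine, up to a logarithmic factor, the capacity needed when roads can only be congested along their whole length. In that case bounded altruism gives almost no worst-case improvement.

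## 1 Introduction

Drivers take a slow route only after the quicker ones have become congested. When congestion merely adds delay, the harm is limited. In any network, a selfish equilibrium costs no more than an optimal routing of twice the demand [14]. Real congestion also removes capacity. The quick roads may therefore lose most of their throughput before anyone is willing to use the slow ones.

Autonomous vehicles offer a remedy, since their users can be given incentives to accept longer routes. Bıyık, Lazar, Pedarsani and Sadigh [4] described this willingness by an *altruism profile* and computed best-case altruistic equilibria on parallel roads. They left more complex networks open. There, routes share roads, and pieces of two acceptable routes can combine into a shortcut that makes both unacceptable. We ask the question that a planner meets first. *For a given altruism profile, how much capacity guarantees that a network has a good equilibrium, and when can we find one?*

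The answer depends on whether a queue can be confined to a short initial stretch of a road, which we call a *ramp*. Our contributions are as follows:

- We give a formula for a threshold $F^*$. With short ramps, every network that can route a volume above $F^*$ has an altruistic equilibrium that is cheaper than that routing. We compute one in polynomial time.
- We prove that $F^*$ is sharp for every altruism profile. Below it, good equilibria can fail to exist, and the best equilibrium is NP-hard to approximate within any constant factor, with or without ramps.
- Without ramps, we show that spare capacity of a factor $O(H/\log H)$ suffices even for selfish users. Here $H$ compares the duration of a trip with the time needed to fill the shortest road.
- We show that a factor $\Omega(H/\log^2 H)$ is then necessary, for every fixed bound on altruism.

Proofs are in the supplementary materials.

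**Related work.** Krichene et al. [12] computed best equilibria and optimal Stackelberg strategies for these latencies on parallel roads. The mixed-autonomy model is from [4], and its sequel [5] also assumes parallel roads. Toso et al. [17] characterize equilibria on parallel routes with supply constraints, and observe that they can carry less than the minimum cut. He [10] treats general networks by branch-and-bound, with the congested roads prescribed in advance. We know of no earlier efficiency guarantee or approximation hardness for this model on general networks.

For nondecreasing latencies, the benefit and the complexity of bounded detours have been studied extensively [1, 7, 11]. Those analyses rely on monotonicity. Our way of measuring efficiency follows Roughgarden and Tardos [14].

We borrow three techniques. Obtaining flows as multipliers of a program in the delays is the dual approach to traffic assignment, used for queues by Nesterov and de Palma [13]. Their program is convex, while ours is not. Extracting shortest routes first is classical on series-parallel networks [3, 6], and we apply it to a given flow in an arbitrary network. Hardness of choosing which roads to close goes back to Roughgarden [15], and Fotakis et al. [8] amplify a hardness gap in routing by recursive substitution, as we do.

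## 2 Model and Problem Statement

**Traffic Flow on Mixed-Autonomy Roads.** We use the road model of [4] with different parameters. A road $e$ has:

- a free-flow latency $a_e>0$;
- time headways $p_e\ge q_e>0$ for human-driven and autonomous vehicles (the gap plus the vehicle length, divided by the free-flow speed);
- a *storage* $b_e>a_e/q_e$, which is its length times its jam density.

We call $1/q_e$ the *capacity* of the road. Let $x_e$ and $y_e$ be the human-driven and autonomous flows, and let $z_e=x_e+y_e$. The *utilization* $\lambda_e=p_ex_e+q_ey_e$ must be at most 1. The latency is $a_e+\delta_e$, where the *delay* $\delta_e$ is zero in free-flow. A road with $z_e>0$ may instead be congested, and then

$$z_e\,\delta_e=b_e(1-\lambda_e). \tag{1}$$

This is the latency function of [4], rearranged.

**Altruism.** A network is a directed multigraph with an origin and a destination. A *route* $P$ is a simple path between them, and $a(P)$ and $\delta(P)$ denote sums over its roads. The demand consists of $\bar x$ human-driven and $\bar y$ autonomous flow, with total $r=\bar x+\bar y>0$.

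Each user has one of finitely many *levels* $\kappa\in[1,\infty]$, and human drivers have level 1. The altruism profile $\varphi(\kappa)$ is the fraction of autonomous users whose level is less than $\kappa$.

An *Altruistic Nash Equilibrium* (ANE) is a feasible routing of the demand, together with a choice of congested roads, in which each user of level $\kappa$ has latency at most $\kappa$ times that of the quickest route. It is a *Nash Equilibrium* if everyone uses a quickest route. Its cost is $\sum_e z_e(a_e+\delta_e)$. The cheapest equilibria of these two kinds are called BANE and BNE.

**Ramps.** To give a road a *ramp* is to split it into two consecutive roads with the same headways, dividing $a_e$ and $b_e$ in the same proportion. The first piece is the ramp. This stays within the model and lets a queue occupy only part of a road. By (1), congesting both pieces is the same as congesting the original road, so no equilibrium is lost.

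**Demonstrative Example.** Suppose a trip has two stages. Each stage offers a 10-minute road and a 15-minute road, all of capacity 1. Send one unit of autonomous flow on the fast-slow route and one on the slow-fast route, in free-flow. Everyone travels for 25 minutes, but users of level 1.2 reject this routing because the fast-fast route takes 20. Closing unused roads cannot help, since every road is used. The same road flows can also be split into a 20-minute route and a 30-minute route. With this second splitting, discarding the quicker route removes the shortcut. Our algorithm uses this idea.

**Network Objectives.** A *benchmark* $f$ is a feasible free-flow routing of a volume $F$ of autonomous vehicles, with no equilibrium constraint. Its cost is $C(f)=\sum_e a_ef_e$. The natural choice is a social optimum for volume $F$. Since $q_e\le p_e$, every feasible mixed routing also gives a benchmark of the same volume and no greater cost. The *spectrum* of $f$ is

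$$A(f)=\{a(P): f_e>0\text{ for all }e\in P\}.$$

We ask how large $F$ must be to guarantee an ANE for the demand $(\bar x,\bar y)$ with cost at most $C(f)$.

## 3 Main Results

**The capacity threshold.** Let $\omega=\max_e p_e/q_e$. We measure the *load* of a set of users by counting each human driver $\omega$ times. The total load, and the load of the users who reject a latency ratio $\kappa>1$, are

$$D=\omega\bar x+\bar y,\qquad W(\kappa)=\omega\bar x+\varphi(\kappa)\bar y .$$

**Definition 1.** The *capacity threshold* of a finite nonempty set $A$ of latencies is

$$F^*(A)=D+\max\Big\{\sum_{i=1}^{k-1}W\big(t_{i+1}/t_i\big):\ k\ge1,\ t_1<\dots<t_k\text{ in }A\Big\}.$$

Let $p_{\max}=\max_ep_e$. Let $\gamma$ be the least positive difference between free-flow latencies of routes, or $\infty$ if there is none.

**Theorem 1.** *In any network, let $f$ be a benchmark of volume $F>F^*:=F^*(A(f))$.*

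1. *Suppose every road has a ramp, and the total storage of the ramps is at most $\gamma\min\{r,(1-F^*/F)/p_{\max}\}$. Then there is an ANE of cost at most $(F^*/F)\,C(f)$.*
2. *Given $f$ and any $\beta>0$, one can compute in polynomial time ramps of total storage at most $\beta$, together with an ANE that meets this cost bound.*

The algorithm has four steps:

1. Decompose $f$ into routes, always extracting a quickest remaining route.
2. Find a cutoff $t$ such that the routes of latency at least $t$ have enough room for every level of user.
3. Fill those routes in order, starting with the least altruistic users.
4. Hold short queues on the other roads, so that no route is quicker than $t$.

**Remark 1.** Let $\Lambda=\max A/\min A>1$, and let all autonomous users have a finite level $\kappa>1$. Fewer than $\log_\kappa\Lambda$ of the ratios in Definition 1 can exceed $\kappa$. Hence

$$F^*(A)\le \omega\bar x\,|A|+\bar y\,\lceil\log_\kappa\Lambda\rceil .$$

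In particular, suppose all users are autonomous and $\kappa\ge\sqrt\Lambda$. Then every $F>2\bar y$ suffices, which recovers the factor two of the classical theory [14].

**The threshold is sharp.** Below $F^*$ the guarantee fails by an unbounded factor, and the planning problem becomes intractable.

**Theorem 2.** *Fix any demand, altruism profile, ratio $\omega\ge1$, finite set $A$, and volume $F$ with $D<F<F^*(A)$, all with rational data. Fix any $M>r\max A$. Consider inputs consisting of a network with $p_e=\omega q_e$ and $b_eq_e=2a_e$ on every road, an optimal benchmark $f$ of volume $F$ with $A(f)\subseteq A$, and a number $\beta>0$. It is NP-hard to distinguish between the following cases:*

1. *Without any ramps, there is a Nash Equilibrium of cost at most $r\max A$.*
2. *No ANE has cost at most $M$, even with ramps of total storage at most $\beta$.*

The reduction produces instances of the second case unconditionally. Thus no smaller threshold can replace $F^*$ in Theorem 1.

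**Remark 2.** If some users have a finite level, then $F^*(A)$ can be made arbitrarily large by the choice of $A$. So, unless P = NP, neither BNE nor BANE can be approximated within a constant factor on general networks. This holds even when capacity exceeds load by any fixed factor. Taking the levels $1$ and $\infty$ gives the same conclusion for the Stackelberg problem of [12]. All three problems are polynomial on parallel roads [4, 12].

**Networks without ramps.** The quantity $b_eq_e$ is the time needed to fill road $e$ at capacity. For a benchmark $f$, put

$$\bar L=\frac{C(f)}{F},\qquad H=\frac{\bar L}{\min_e b_eq_e}.$$

Thus $H$ is less than the average trip time divided by the latency of the shortest road.

**Theorem 3.** *In any network, suppose that a benchmark $f$ has volume*

$$F>\frac{4H}{\ln(1+2H)}\,D .$$

*Then there is a Nash Equilibrium with latency less than $2\bar L$ and cost less than $C(f)$.*

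Theorem 3 uses no altruism. One might expect altruism to remove the dependence on $H$, as it does in Remark 1. In fact it can save at most a logarithmic factor.

**Theorem 4.** *Fix $1\le\kappa<\Lambda$. There is $c>0$ such that, for arbitrarily large $H$ and every $M$, there are an acyclic network with $\omega=1$, a benchmark $f$ with parameter $H$, and a demand volume $D$ with the following properties:*

1. *All free-flow route latencies are within a factor $\Lambda$ of each other.*
2. $F\ge cDH/\ln^2H$.
3. *If all levels are at most $\kappa$, then no ANE has cost at most $M\,C(f)$.*

For example, let all users have level $\kappa>1$, and take $\Lambda=\kappa^2$. With ramps, any capacity factor above two suffices on every such network. Without ramps, no constant factor suffices.

## 4 Numerical Example

We evaluate the threshold for the spectrum $\{25,30,35\}$, the route latencies in the running example of [4]. Take $\bar x=0.1$, $\bar y=0.8$ and $\omega=2$, so that $D=1$. Then

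$$F^*=1+\max\{W(6/5)+W(7/6),\ W(7/5)\}.$$

| Levels of autonomous users | $F^*$ |
|---|---|
| all 1 | 3.0 |
| all 1.2 | 2.0 |
| half 1.2, half 1.4 | 1.6 |
| all 1.4 | 1.4 |

These values apply to every network whose benchmark has this spectrum, however its routes overlap.

## 5 Discussion

**Summary.** We determined how much capacity an altruism profile saves, in the worst case, on general networks with short ramps. The same threshold separates efficient planning from inapproximability. Without ramps, the worst-case capacity factor lies between $H/\log^2H$ and $H/\log H$, up to constants, for every bounded altruism profile.

**Limitations and Future Directions.** As in [4], the model is static, has one origin and one destination, and has no spillback between roads. The queues in Theorem 1 admit very little flow, so they act much like road closures. We do not address how a planner would establish them. We also leave open the case $F=F^*$ and the logarithmic gap between Theorems 3 and 4. Finally, Theorem 4 uses some roads with a large ratio of jam density to critical density. When all roads share one ratio, our lower bound is $H^{1/2-o(1)}$ (Section 6.2), and altruism may help more.

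## 6 Supplementary Materials

### 6.1 Proof of Theoretical Results

We begin with a lemma that turns a routing on a subnetwork into an exact equilibrium. We then prove the four theorems in order.

A *sample flow* is a route flow $(w_P)$ in which every route carries the same mixture of vehicle types and levels as the whole demand. Write $w_e=\sum_{P\ni e}w_P$ and $|w|=\sum_Pw_P$. Define

$$\bar p_e=\frac{\bar xp_e+\bar yq_e}{r},\qquad g_e(\delta)=\frac1{\bar p_e+\delta/b_e},\qquad \psi_e(\delta)=\int_0^\delta g_e .$$

Consider a road that carries only sample flow. It can be in free-flow if $w_e\le g_e(0)$. By (1), it can be congested with delay $\delta$ if $w_e=g_e(\delta)$. Note also that $\delta g_e(\delta)\le b_e$, and that $\psi_e(\delta)\to\infty$ as $\delta\to\infty$.

We use the fact that a minimizer of a smooth function under affine constraints satisfies the Karush–Kuhn–Tucker (KKT) conditions. Convexity is not needed for this [2].

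**Lemma 1.** *Let $Y$ be a set of roads, and let $T,\gamma,\xi>0$. Suppose that:*

1. *every route with $a(P)<T$ meets $Y$ and has $a(P)\le T-\gamma$;*
2. *the demand has a free-flow routing that avoids $Y$, has utilization at most $1-\xi$ on every road, and gives each user of level $\kappa$ latency at most $\kappa T$;*
3. $\sum_{e\in Y}b_e\le\gamma\min\{r,\xi/p_{\max}\}$.

*Then there is an ANE that costs no more than this routing.*

*Proof.* If no route has $a(P)<T$, the given routing is already an ANE. Otherwise, minimize $\sum_{e\in Y}\psi_e(\delta_e)$ over $\delta\ge0$ supported on $Y$, subject to $a(P)+\delta(P)\ge T$ for all routes with $a(P)<T$. The program is feasible and its sublevel sets are compact, so it has a minimizer $\delta$.

The KKT conditions give multipliers $w_P\ge0$, positive only on tight constraints, such that

$$w_e\le g_e(\delta_e),\quad\text{with equality if }\delta_e>0, \tag{2}$$

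for all $e\in Y$. Each route with $w_P>0$ has $\delta(P)\ge\gamma$. Hence

$$\gamma|w|\le\sum_{e\in Y}w_e\delta_e\le\sum_{e\in Y}b_e,$$

so $|w|\le r$ and $p_{\max}|w|\le\xi$.

Scale the given routing by $1-|w|/r$, and add $w$ as a sample flow. This routes the demand exactly. Roads in $Y$ carry only $w$, so by (2) they can have the delays $\delta_e$. The other roads have utilization at most 1 and stay in free-flow.

Every route now has latency at least $T$. The users in $w$ have latency exactly $T$, and all other users keep their former latency. This is an ANE. The users who moved had latency at least $T$ before, so the cost has not increased. ∎

**Proof of Theorem 1.** *Decomposition.* Among routes with positive remaining flow on every road, take one of least free-flow latency, and subtract as much flow along it as possible. Repeat while the remaining volume is positive. Subtraction preserves flow conservation, so such a route always exists. Each step empties a road, so the number of steps is at most the number of roads.

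The extracted routes have nondecreasing latencies, which form a set $A'\subseteq A(f)$. For $t\in A'$, let $E_t$ be the set of roads on extracted routes of latency at least $t$. Then

$$\text{every route contained in }E_t\text{ has free-flow latency at least }t. \tag{3}$$

Indeed, when the first route of latency $t$ was chosen, all roads of $E_t$ still had positive flow, and that route was a quickest one.

Put $F'=F^*(A')\le F^*$, and scale the extracted volumes by $F'/F$. Let $\mu(I)$ be the scaled volume on routes whose latency lies in $I$. The total is $F'$.

*Choice of the cutoff.* We claim that some $t\in A'$ satisfies

$$\mu([t,\infty))\ge D,\qquad \mu([t,t'))\ge W(t'/t)\quad\text{for all }t'\in A'\text{ with }t'>t. \tag{4}$$

Start with $t_1=\min A'$. If the second condition fails at $t_i$ for some $t'$, put $t_{i+1}=t'$. The sequence increases, so it stops at some $t_k$ that satisfies the second condition. By Definition 1,

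$$\mu([t_1,t_k))\le\sum_{i<k}W(t_{i+1}/t_i)\le F'-D .$$

So $t=t_k$ also satisfies the first condition.

*Assignment.* Arrange the users along $[0,D]$ in order of level, measured by load. Arrange the routes of latency at least $t$ along $[0,\mu([t,\infty))]$ in order of latency, measured by scaled volume. Give each user the route at the same position.

For $t'>t$, the users of level less than $t'/t$ occupy the first $W(t'/t)$ units. By (4), none of them receives a route of latency $t'$. Thus a user of level $\kappa$ has latency at most $\kappa t$.

On every road, $\omega x_e+y_e\le(F^*/F)f_e$. So each utilization is at most $F^*/F$, and the cost is at most $(F^*/F)C(f)$.

For part 1, apply Lemma 1 with $T=t$ and $\xi=1-F^*/F$, taking $Y$ to be the ramps of the roads outside $E_t$. Its first hypothesis follows from (3).

*Computation.* The value $F'$ is found by a longest-path computation on the ordered set $A'$. Hence all the steps up to the assignment take polynomial time. It remains to choose the queues.

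Start with $\delta_e=t$ outside $E_t$ and $\delta_e=0$ on $E_t$. Process the roads one at a time, lowering $\delta_e$ to the least nonnegative value that keeps every route latency at least $t$. Each step is one shortest-path computation. If $\delta_e$ remains positive, then $e$ lies on a route $P_e$ of latency exactly $t$. Later steps cannot change that latency.

Send sample flow $\varepsilon$ along each $P_e$, and call the total $w$. If $\delta_e>0$, give $e$ a congested ramp of storage

$$\frac{w_e\delta_e}{1-\bar p_ew_e}.$$

By (1), this ramp has delay $\delta_e$. Choose a rational $\varepsilon>0$ so small that $|w|\le\min\{r,(1-F'/F)/p_{\max}\}$, each ramp has storage less than $b_e$, and the total ramp storage is at most $\beta$. Polynomially many bits suffice. The assignment has utilization at most $F'/F$, so we can combine it with $w$ as in the proof of Lemma 1. ∎

**Proof of Theorem 2.** We use the gap version of Max-Cut [9]. There is a constant $\theta<1$ such that, given a graph $\Gamma$ and an integer $1\le\alpha\le|E(\Gamma)|$, it is NP-hard to distinguish a maximum cut of size at least $\alpha$ from one of size at most $\theta\alpha$.

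*Constants.* Write $F^*=F^*(A)$. Take a maximizing sequence $t_1<\dots<t_k$ in Definition 1 with $k$ minimal. Since $F^*>D$, we have $k\ge2$. Put $W_i=W(t_{i+1}/t_i)$ for $i<k$, and $W_k=D$. Each $W_i$ is positive, since otherwise deleting $t_i$ would not decrease the sum.

Put $Z_i=W_iF/F^*$, so that $\sum_iZ_i=F$. Choose rational constants $\varepsilon>0$ and $\eta\in(0,1)$, and an integer $j\ge1$, such that:

- $Z_i+\varepsilon<W_i$ for all $i$;
- $(1+\eta)\kappa<t_{i+1}/t_i$ for every $i<k$ and every level $\kappa<t_{i+1}/t_i$;
- $\theta^jF\le\varepsilon/2$.

*The network.* Since $p_e=\omega q_e$ and $b_eq_e=2a_e$, a road is specified by its latency and capacity. A *short* road has latency $a_0$ and capacity at most $F$. A *wide* road has capacity $Z_0\ge2F$. We choose $a_0$ and $Z_0$ below.

For each $i<k$, define two-terminal networks $G_0,\dots,G_j$:

- $G_0$ is a short road of capacity $Z_i/\alpha^j$, followed by a wide road of latency $t_k-t_i-(2j-1)a_0$. We call the latter a *slow* road.
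- $G_l$ has an entrance, an exit, and a copy of each vertex $v$ of $\Gamma$. Short roads of capacity $F$ lead from the entrance to each $v$, and from each $v$ to the exit. For each edge $\{u,v\}$ of $\Gamma$, one copy of $G_{l-1}$ leads from $u$ to $v$, and another from $v$ to $u$.

The network has $k$ parallel branches. Branch $i<k$ consists, in series, of a wide road of latency $t_i-3a_0$, a short road of capacity $Z_i$, and $G_j$. Branch $k$ is one road of latency $t_k$ and capacity $Z_k$. The number $N$ of roads is polynomial, because $j$ is constant.

The quickest routes of branch $i$ have latency $t_i$. The benchmark sends $Z_i$ along one of them, for each $i$. Any routing of volume $F$ must fill every branch, so this benchmark is optimal. Its spectrum is $\{t_1,\dots,t_k\}$.

Put $\gamma=(t_k-t_{k-1})/2$ and $\delta_0=\eta t_1/(2N)$. Put $\beta=2Na_0F$, which also bounds the total storage of the short roads. Choose an inverse-polynomial $a_0$ such that

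$$Na_0\le\min\Big\{\gamma,\frac{\eta t_1}2\Big\},\qquad \beta\le\gamma\min\Big\{r,\frac{1-D/F}{p_{\max}}\Big\},\qquad \frac{2\omega\beta}{\delta_0}\le\frac\varepsilon2 .$$

This is possible because $p_{\max}\le\omega\alpha^j/\min_iZ_i$. All latencies are then positive. Finally, choose $Z_0$ so large that every wide road has storage greater than $2M+\beta$.

*A large cut gives case 1.* Select $\alpha$ edges that cross a cut $(U,\bar U)$, and orient them from $U$ to $\bar U$. Send a sample flow of load $Z_iD/F$ through branch $i$. In each copy of $G_l$ that it enters, with $l\ge1$, split it equally among the selected pairs $(u,v)$. Each share goes from the entrance to $u$, through the copy of $G_{l-1}$ to $v$, and then to the exit. All these routes have latency $t_k$, and all utilizations are at most $D/F$.

Let $Y$ be the set of unused short roads. Consider a path that crosses a used copy of $G_l$ and avoids $Y$. It enters at a vertex of $U$, from which it can continue only through a selected copy of $G_{l-1}$. It then arrives in $\bar U$, from which it can continue only to the exit. By induction, every route that avoids $Y$ has latency $t_k$.

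A route that contains a slow road also contains at least $2j+1$ short roads of $G_j$, so its latency is at least $t_k$. Any other route in a branch $i<k$ has latency at most $t_i+Na_0\le t_k-\gamma$. We may therefore apply Lemma 1 with $T=t_k$, $\xi=1-D/F$, and all levels set to 1. It gives a Nash Equilibrium of cost at most $rt_k$.

*Small cuts give case 2.* Suppose that all cuts have size at most $\theta\alpha$, and that an ANE has cost at most $M$.

A wide road has utilization at most $1/2$. By (1), congesting the part of it outside its ramp would cost more than $M$. So in branches $1,\dots,k-1$, only short roads and ramps can be congested, and there $\sum_ez_e\delta_e\le2\beta$.

Call a road in these branches *blocked* if its delay, including that of its ramp, exceeds $\delta_0$. Users who meet a blocked road have total load at most $2\omega\beta/\delta_0\le\varepsilon/2$. Call the remaining users *unblocked*. Call a path *fast* if it has no slow road and no blocked road.

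We claim that if a copy of $G_l$ in branch $i$ has no fast path from entrance to exit, then its unblocked load is at most

$$(\theta\alpha)^l\,Z_i/\alpha^j. \tag{5}$$

For $l=0$ this is the capacity constraint. For $l\ge1$, let $U$ be the set of vertices of $\Gamma$ that a fast path reaches from the entrance. Every unblocked user enters at a vertex of $U$. Such a user leaves from a vertex outside $U$, since otherwise a fast path would reach the exit. So the user crosses a copy of $G_{l-1}$ from $U$ to its complement. There are at most $\theta\alpha$ such copies, and none has a fast path. Induction gives (5).

Let $T$ be the quickest route latency in the ANE. Let $i$ be the least index with $T\le(1+\eta)t_i$, or $i=k$ if there is none. For $i'<i$, a fast route in branch $i'$ would have latency at most

$$t_{i'}+Na_0+N\delta_0\le(1+\eta)t_{i'}<T,$$

so there is none. Either one of the first two roads of the branch is blocked, or (5) applies with $l=j$. In both cases its unblocked load is at most $\theta^jZ_{i'}$. Hence branches $1,\dots,i$ together carry load at most

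$$\theta^jF+\varepsilon/2+Z_i<W_i .$$

If $i=k$, this contradicts the total load being $D=W_k$. If $i<k$, the users of levels $\kappa<t_{i+1}/t_i$ have load $W_i$. Each has latency at most $\kappa(1+\eta)t_i<t_{i+1}$, so all of them use branches $1,\dots,i$. This is again a contradiction. ∎

**Proof of Theorem 3.** Minimize

$$\Psi(\delta,T)=\sum_e\psi_e(\delta_e)-rT$$

subject to $\delta\ge0$, $T\le2\bar L$, and $a(P)+\delta(P)\ge T$ for all routes. The sublevel sets are compact. The point $(0,0)$ is feasible, so the minimum exists and is at most 0.

We show that $\Psi>0$ at every feasible point with $T=2\bar L$. Put $\sigma=\min_eb_eq_e$. We have $\bar p_e\le q_eD/r$, $\ 1/b_e\le q_e/\sigma$, $\ D\ge r$ and $f_e\le1/q_e$. Therefore

$$g_e(\delta)\ge\frac rD\cdot\frac{f_e}{1+\delta/\sigma}.$$

Let $(f_P)$ be the route flows of the benchmark. Integrating, and using the subadditivity of $\ln(1+\delta/\sigma)$, gives

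$$\sum_e\psi_e(\delta_e)\ge\frac{r\sigma}D\sum_Pf_P\ln\Big(1+\frac{\delta(P)}\sigma\Big).$$

Now $\delta(P)\ge\max\{0,2\bar L-a(P)\}$, and this lower bound lies in $[0,2\bar L]$. By concavity,

$$\ln\Big(1+\frac{\delta(P)}\sigma\Big)\ge\frac{2\bar L-a(P)}{2\bar L}\,\ln(1+2H).$$

Since $\sum_Pf_Pa(P)=F\bar L$, we obtain

$$\sum_e\psi_e(\delta_e)\ge\frac{r\sigma F}{2D}\ln(1+2H)>2r\sigma H=2r\bar L .$$

So a minimizer has $T<2\bar L$. Its KKT multipliers $w_P$ satisfy $|w|=r$ and satisfy (2) on every road. They are positive only on routes of latency $T$, and no route is quicker. As a sample flow, $w$ is therefore a Nash Equilibrium.

Finally, $\ln(1+2H)\le2H$ gives $F>2D\ge2r$. The cost is thus $rT<F\bar L=C(f)$. ∎

**Proof of Theorem 4.** We build shortcuts that are too narrow to carry much traffic, but that cannot be suppressed without losing almost all capacity.

Choose $\eta\in(0,1/2]$ so small that

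$$1+(1-\eta)(\Lambda-1)>\kappa\big(1+11\eta(\Lambda-1)\big). \tag{6}$$

Let $m$ be a large power of two. Put

$$n=\lceil\eta^{-2}\ln m\rceil,\qquad L_0=\frac{nm}{\Lambda-1},\qquad D=r=\frac{4n}m\le1.$$

*The network.* Take a rooted tree of depth $n$ whose root has mass 1. An internal node $u$ of mass $\mu$ has one *heavy* child of mass $(1-\eta)\mu$. It also has $m$ *light* children, numbered $0,\dots,m-1$, each of mass $\zeta=\eta\mu/m$. For each such $u$, add:

- a *spine* $u=u_0\to u_1\to\dots\to u_m$ of roads of latency 1, where $u_m$ is the heavy child;
- for $0\le i<m$, a *hub* road from $u_i$ to a new vertex $v_i$, with latency $\eta$ and capacity $\zeta$;
- a road from $v_i$ to light child $i$, with latency $m-i-\eta$;
- for each *span* $s\in\{1,2,4,\dots,m\}$, a *skip* road from $v_i$ to $u_{\min\{i+s,m\}}$, with latency $\eta$ and capacity $4\zeta/s$.

The origin is joined to the root by a road of latency $L_0-\eta$. Each leaf is joined to the destination by a road of latency $\eta$ whose capacity is the mass of the leaf. All unspecified capacities are 2, and $p_e=q_e$ throughout.

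Hubs and leaf roads are called *narrow*. Their storage is $2\eta$ times their capacity. All other roads have a common storage $b$, chosen so large that $b>2M(L_0+nm)$ and $bq_e>\max\{a_e,2\eta\}$.

A route without skip roads has free-flow latency $L_0+nm=\Lambda L_0$. Taking a hub and a skip road of span $s$ in place of the spine saves between $0$ and $s$. Every route has latency at least $L_0$. This proves property 1.

The benchmark sends to each leaf its mass, without using skip roads. So $F=1$, $\ C(f)=L_0+nm$, and $H=(L_0+nm)/(2\eta)=\Theta(m\ln m)$. Since $F/D=m/(4n)$, property 2 follows.

Suppose that an ANE has cost at most $M\,C(f)$. By (1) and the choice of $b$,

$$\text{a road that is not narrow and has utilization at most }\tfrac12\text{ is in free-flow.} \tag{7}$$

In particular, all roads of capacity 2 are in free-flow.

*Some user has a long trip.* The hubs at each depth have total capacity $\eta$. Summing span times capacity over all skip roads gives

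$$4\eta n(1+\log_2m)\le4\eta n^2=\eta nm\cdot r .$$

So the average saving per user is at most $\eta nm$. Hence some user has latency at least

$$L_0+(1-\eta)nm. \tag{8}$$

*Some path in the tree meets few large delays.* For a narrow road, put $\rho=1+\delta/(2\eta)$. By (1), its flow is at most its capacity divided by $\rho$. Call it *shut* if $\rho>m$, and *open* otherwise. The narrow roads have total capacity $\eta n+1\le n$. So at most $n/m$ units of flow meet a shut road.

Call a leaf *reachable* if its own road is open, and so is the hub leading to each light node on its path from the root. Every route through the leaf uses all these roads. Hence the reachable leaves carry flow at least $3n/m$, and their total mass is at least $3n/m$.

Choose a random path from the root to a leaf, picking each child with probability proportional to its mass. The probability of a leaf is then its mass. Let $\chi_u$ be the fraction of the hubs of $u$ that are shut. Let $S$ be the sum of $\chi_u$ over the internal nodes of the path, and let $J$ be the number of steps to light children.

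At $u$, the probability of not stepping through a shut hub is $1-\eta\chi_u\le e^{-\eta\chi_u}$. Induction on the depth gives

$$\mathbb E\big[\mathbf 1_{\text{reachable}}\;e^{\eta S}\big]\le1 .$$

So the probability that the leaf is reachable and $S>\eta n$ is at most $e^{-\eta^2n}\le1/m$. Also, $J$ is binomial with parameters $n$ and $\eta$. Hoeffding's inequality [16] gives $\Pr[J>2\eta n]\le e^{-2\eta^2n}\le1/m$. Since $3n/m>2/m$, some reachable leaf has

$$S\le\eta n,\qquad J\le2\eta n .$$

*This path gives a quick route.* A step to a light child uses the spine, an open hub and the road that follows it. It takes at most $m+2\eta m\le2m$.

For a step from $u$ to its heavy child, proceed as follows. At $u_i$, if the hub is shut, take the spine to $u_{i+1}$. Otherwise take the hub, and then the skip road whose span satisfies $\rho\le s<2\rho$. Such a span exists because $1\le\rho\le m$.

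All flow on this skip road has passed through the hub. It is therefore at most $\zeta/\rho<2\zeta/s$, which is half the capacity of the skip road. By (7), the skip road is in free-flow. The hub and the skip road together take $2\eta+\delta=2\eta\rho\le2\eta s$.

Every skip except possibly the last advances by its full span, so the spans sum to at most $2m$. The step therefore takes at most $4\eta m+m\chi_u$. The delay on the leaf road is at most $2\eta m$. In total, the route has latency at most

$$L_0+4\eta nm+mS+2mJ+2\eta m\le L_0+11\eta nm. \tag{9}$$

By (6), the latency (8) exceeds $\kappa$ times the latency (9). This contradicts the equilibrium condition and proves property 3. ∎

### 6.2 Case Study: Roads with a Common Density Ratio

The failure of bounded altruism without ramps persists when $b_eq_e=2a_e$ on every road. To see this, modify the last construction as follows:

- Keep only the skip roads of span 1.
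- Give each narrow road latency $\eta/m$. Lengthen the roads into light children and the road into the root, so that routes without skips keep their latency.
- Give every other road a capacity of at least 2, large enough that its storage exceeds $2M(L_0+nm)$.

By (7), only narrow roads can be congested. The total flow on skip roads is at most the total hub capacity $\eta n$, so (8) still holds.

Now put $\rho=1+m\delta/(2\eta)$, and define shut roads as before. The choice of a reachable leaf is unchanged. An open hub has delay at most $2\eta$, so the hub and its skip road together take at most $4\eta$. Thus (9) also holds.

In this network, $H=\Theta(m^2\ln m)$ and $F/D=\Theta(m/\ln m)$. A capacity factor of $H^{1/2-o(1)}$ is therefore necessary even when the jam density is twice the critical density on every road.
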